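# ON THE PROPORTION OF MERELY PSEUDO-CONVEX QUADRATIC FUNCTIONS OF NONNEGATIVE VARIABLES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper answers a question suggested by the work of Cottle and Ferland [5]:

> A nonconvex quadratic function $\phi(x)=\frac12x^TDx+c^Tx$ can be pseudo-convex on the nonnegative orthant only if none of its coefficients is positive. What proportion of the functions with this sign pattern are pseudo-convex there?

Under the normalization $\phi(1,\dots,1)=-1$ these functions form a simplex, and "proportion" means relative volume. For $n\ge2$ variables the answer is

$$p_n=(4\pi)^{(n-1)(n-2)/4}\;\frac{(n-1)!\;\Gamma(\frac n2+1)^n}{\Gamma\big(\frac{n(n+2)}2\big)}\;\prod_{j=2}^n\Gamma(j/2). \tag{1}$$

Thus $p_2=1/6$, $p_3=4\pi^2/5005$ and $p_4=\pi^2/103950$. The corresponding proportion of quasi-convex quadratic forms in $n+1$ variables is exactly $p_n/(n+2)$.

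The criteria of [5], [6], [9] and [10] decide whether a given function belongs to the class, but they do not measure the class. The matrices involved have reappeared, with the opposite sign, as Lorentzian matrices [3]. The topology and stratification of this set have been studied in [2] and [4]; we know of no computation of its volume. For positive definite forms under a Gaussian measure, the analogous problem is solved in [1].

The closest quantitative result comes from population genetics. Kingman [8] considered the condition that a random symmetric matrix be negative semi-definite on the hyperplane $\sum x_i=0$, which is our problem when all the $c_i$ are equal. He kept only the consequences of this condition for pairs of variables, and showed that for exponential entries these hold with probability $(2/(n+1))^n$. Pittel [13] found the same order for a class of densities on $[0,1]$. We obtain the exact probability of the full condition, for every $c<0$ and for independent exponential coefficients with arbitrary rates.

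Sections 2 and 3 contain the definitions and the known results we need. Section 4 proves (1) and shows how to draw a uniformly distributed member of the class without rejection. Section 5 treats quadratic forms by means of a gamma integral over Martos' merely positive subdefinite matrices. Section 6 treats independent coefficients with a common density. Under a continuity condition, a tail bound and a positivity condition at zero, the logarithm of the probability is found up to $o(n^2)$, and to that accuracy it depends on the density through a single number.

## 2. Basic definitions

Throughout, $n\ge2$ and functions are considered on the nonnegative orthant $E^n_+$. Inequalities between vectors or matrices are entrywise, $\mathbf 1$ is a vector of ones, and $|\cdot|$ is the Euclidean norm.

We call $\phi$ *quasi-convex* when its lower level sets are convex, and *pseudo-convex* when $\nabla\phi(x)(y-x)\ge0$ implies $\phi(y)\ge\phi(x)$. As in [5], the word *merely* excludes convex functions, and a quadratic function is *proper* when $c\ne0$.

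It is convenient to put $A=-\frac12D$ and $b=-c$, so that

$$-\phi(x)=x^TAx+b^Tx=\sum_{i\le j}\alpha_{ij}x_ix_j+\sum_ib_ix_i. \tag{2}$$

The numbers $\alpha_{ii}=a_{ii}$, $\alpha_{ij}=2a_{ij}$ $(i<j)$ and $b_i$ are the *coefficients*. For $b>0$ we write

$$S=\mathbf 1^Tb,\qquad u=b/S,\qquad \sigma=\mathbf 1^TA\mathbf 1=\sum_{i\le j}\alpha_{ij},\qquad \Delta=\left|\det\begin{bmatrix}A&b\\ b^T&0\end{bmatrix}\right|.$$

Let $\mathcal L_n$ be the set of nonnegative symmetric matrices of order $n$ with exactly one positive eigenvalue, counted with multiplicity. Their negatives are the *merely positive subdefinite* matrices of [9].

A random variable is *exponential with rate* $\lambda>0$ if it has density $\lambda e^{-\lambda a}$ on $a>0$. Independent exponential variables of rate 1, divided by their sum, are uniformly distributed on a simplex. Hence the proportion occupied by a cone of functions equals its probability when the coefficients are independent exponential variables of rate 1.

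Finally, for $s>-1$ we set

$$K_n(s)=(4\pi)^{(n-1)(n-2)/4}\prod_{j=2}^n\Gamma(s+j/2),\qquad K_n=K_n(0). \tag{3}$$

## 3. Known results

We use three theorems on quadratic functions.

**Theorem** [9]: *The form $-x^TAx$ is merely quasi-convex if and only if $A\in\mathcal L_n$.* (4)

**Theorem** [6], [10]: *A nonconvex $\phi$ is quasi-convex if and only if $-\begin{bmatrix}D&c\\ c^T&0\end{bmatrix}\in\mathcal L_{n+1}$.* (5)

**Theorem** [5, Corollary]: *For proper quadratic functions, quasi-convexity and pseudo-convexity are equivalent.* (6)

Suppose $b>0$, and choose coordinates of which $b^Tx$ is the last. The trailing $2\times2$ block of the matrix in (5) then has determinant $-1$, and its Schur complement is the restriction of $2A$ to the hyperplane $b^Tx=0$. Consequently, for $b>0$ and $A\neq0$, the function $\phi$ is merely pseudo-convex if and only if

$$A\ge0,\quad\text{and}\quad v^TAv\le0\ \text{ whenever }\ b^Tv=0. \tag{7}$$

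We also need two classical formulas.

**Theorem** [12, sections 2.1 and 3.2]: *Let $W$ be positive definite of order $n-1$, and let $s>-1$. With $dG=\prod_{i\le j}dG_{ij}$ and integration over the positive definite matrices,*

$$2^{(n-1)(n-2)/2}\int(\det G)^se^{-\operatorname{tr}WG}\,dG=K_n(s)(\det W)^{-s-n/2}. \tag{8}$$

*For $s=0$, the normalized integrand is the density of $Y^TY$, where $Y$ has $n$ independent normal rows with mean zero and covariance $(2W)^{-1}$.*

**Theorem** (Kirchhoff and Cayley; see [11]): *Let $w_{ij}=w_{ji}>0$ for $1\le i,j\le n$. Let $W$ be the matrix of order $n-1$ with $W_{ii}=\sum_{j\le n,\,j\ne i}w_{ij}$ and $W_{ij}=-w_{ij}$ for $i\neq j$. Then $W$ is positive definite and*

$$\det W=\tau(w):=\sum_{\mathcal T}\ \prod_{ij\in\mathcal T}w_{ij}, \tag{9}$$

*where $\mathcal T$ runs over the $n^{n-2}$ trees on $\{1,\dots,n\}$. If $w_{ij}=b_ib_j$, then $\tau(w)=S^{n-2}\prod b_i$.*

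## 4. Proof of the formula for proper functions

The key fact is that, for a fixed linear term, the cone (7) is linearly isomorphic to the product of an orthant and a positive semi-definite cone. The coordinates which show this adapt Schoenberg's description of squared distances [15].

Fix $b>0$. Let $m\in E^n$, and let $G$ be symmetric of order $n-1$. With the convention $G_{in}=G_{ni}=0$ for all $i\le n$, put $\delta_{ij}=G_{ii}+G_{jj}-2G_{ij}$ and

$$\alpha_{ii}=b_i^2m_i,\qquad \alpha_{ij}=b_ib_j(m_i+m_j+\delta_{ij})\quad(i<j). \tag{10}$$

**Lemma 1.** *The map $(m,G)\mapsto A$ defined by (10) is a linear isomorphism, and for fixed $m$,*

$$\prod_{i<j}d\alpha_{ij}=2^{(n-1)(n-2)/2}\Big(\prod_{i<j}b_ib_j\Big)\,dG. \tag{11}$$

*Condition (7) holds if and only if $m\ge0$ and $G$ is positive semi-definite. The matrix $A$ is negative definite on the hyperplane $b^Tx=0$ if and only if $G$ is positive definite. Moreover, $\Delta=|\det G|\prod b_i^2$.*

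*Proof.* We have $\delta_{in}=G_{ii}$, and $\partial\delta_{ij}/\partial G_{ij}=-2$ for $i<j<n$. Order the variables as $m_i$, then $G_{ii}$, then $G_{ij}$. The map is then triangular with nonzero diagonal, and (11) follows.

Put $z_i=b_ix_i$. Expanding (10) gives

$$x^TAx=(b^Tx)\sum_{i=1}^n(m_i+G_{ii})z_i-\sum_{i,j<n}G_{ij}z_iz_j. \tag{12}$$

On the hyperplane $b^Tx=0$ the variables $z_1,\dots,z_{n-1}$ are free, and the form has matrix $-G$. This proves the statement on definiteness. It also shows that (7) forces $G$ to be positive semi-definite, and clearly (7) forces $m\ge0$. Conversely, these two conditions give $\delta_{ij}\ge0$, hence $A\ge0$, and (7) holds.

Finally, the change to the coordinates $(z_1,\dots,z_{n-1},b^Tx)$ has determinant $\prod b_i$. In these coordinates the border is the last unit vector and the leading block is $-G$, so the bordered determinant is $\pm\det G$. ∎

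**Theorem 1.** *Fix $b>0$, and let the $\alpha_{ij}$ $(i\le j)$ be independent exponential variables with rates $\lambda_{ij}$. Put $w_{ij}=w_{ji}=\lambda_{ij}b_ib_j$ and $w_i=\sum_{j=1}^nw_{ij}$. Then $\phi$ is merely pseudo-convex with probability*

$$K_n\,\Big(\prod_{i=1}^n\frac{w_{ii}}{w_i}\Big)\,\frac{\prod_{i<j}w_{ij}}{\tau(w)^{n/2}}. \tag{13}$$

*Proof.* With $W$ as in (9), the substitution (10) gives

$$\sum_{i\le j}\lambda_{ij}\alpha_{ij}=\sum_iw_im_i+\sum_{i<j}w_{ij}\delta_{ij}=\sum_iw_im_i+\operatorname{tr}WG. \tag{14}$$

By (7) and Lemma 1, the probability is therefore

$$\Big(\prod_{i\le j}w_{ij}\Big)\int_{m\ge0}e^{-\sum w_im_i}\,dm\ \cdot\ 2^{(n-1)(n-2)/2}\int e^{-\operatorname{tr}WG}\,dG,$$

where $G$ ranges over the positive definite matrices. The first integral is $\prod w_i^{-1}$. The remaining factor is $K_n\tau(w)^{-n/2}$, by (8) and (9). ∎

*Remark.* Integrating instead over $m\ge0$, $\delta\ge0$ shows that $\prod w_{ii}/w_i$ is the probability that every restriction of $\phi$ to two variables is pseudo-convex. When $b=\mathbf 1$ and the entries $a_{ij}$ all have rate 1, this factor is Kingman's $(2/(n+1))^n$.

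**Corollary 1.** *If all the rates are equal, the probability (13) is*

$$K_n\,(u_1u_2\cdots u_n)^{n/2}, \tag{15}$$

*and consequently (1) holds. For arbitrary rates and arbitrary $b>0$, the probability is at most*

$$U_n=K_n\,n^{-n(n-2)/2}. \tag{16}$$

*Proof.* The expression (13) is unchanged when $w$ is multiplied by a positive constant. For equal rates we may thus take $w_{ij}=u_iu_j$. Then $w_i=u_i$ and $\tau(w)=\prod u_i$, which gives (15).

If the $b_i$ are also independent exponential variables of rate 1, then $u$ is uniform on the unit simplex. By Dirichlet's integral, the mean of $\prod u_i^{n/2}$ is $(n-1)!\,\Gamma(\frac n2+1)^n/\Gamma(\frac{n(n+2)}2)$. This proves (1).

By symmetry, each pair $ij$ is an edge in the fraction $2/n$ of all trees. The inequality of the arithmetic and geometric means yields $\tau(w)\ge n^{n-2}\prod_{i<j}w_{ij}^{2/n}$. Since $w_{ii}\le w_i$, the bound (16) follows. ∎

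The same coordinates describe a random member of the class.

**Corollary 2.** *Fix $b>0$, and let the $\alpha_{ij}$ be independent exponential variables of rate 1, conditioned on $\phi$ being merely pseudo-convex. Their joint distribution is that of*

$$\alpha_{ii}=\tfrac12u_i|h_i|^2,\qquad \alpha_{ij}=\tfrac12\Big(u_j|h_i|^2+u_i|h_j|^2+\big|\sqrt{u_j}\,g_i-\sqrt{u_i}\,g_j\big|^2\Big)\quad(i<j), \tag{17}$$

*where $g_1,\dots,g_n\in E^n$ and $h_1,\dots,h_n\in E^2$ are independent standard normal vectors.*

*Proof.* Condition (7) depends on $b$ only through $u$, so we take $b=u$. By Lemma 1 and (14), the variables $m_1,\dots,m_n,G$ are conditionally independent. Each $m_i$ is exponential with rate $u_i$, and so is distributed as $|h_i|^2/(2u_i)$.

The density of $G$ is proportional to $e^{-\operatorname{tr}WG}$ on the positive definite matrices, where

$$W^{-1}=\operatorname{diag}(1/u_1,\dots,1/u_{n-1})+\mathbf 1\mathbf 1^T/u_n.$$

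By the statement following (8), $G$ is distributed as the Gram matrix of the vectors $y_i-y_n$ $(i<n)$, with $y_i=g_i/\sqrt{2u_i}$. Then $\delta_{ij}=|y_i-y_j|^2$, and (10) becomes (17). ∎

When the $b_i$ are also exponential with rate 1, formula (15) shows that the conditional density of $b$ is proportional to $e^{-S}\prod u_i^{n/2}$. A uniformly distributed member of the class measured by (1) is therefore produced as follows.

1. Draw $u$ from the Dirichlet distribution with all parameters $\frac n2+1$.
2. Independently, draw $S$ with density $S^{n-1}e^{-S}/(n-1)!$, and put $b=Su$.
3. Form the coefficients (17), and divide all the $\alpha_{ij}$ and $b_i$ by their total.

This supplies unbiased nonconvex test objectives for which Kuhn–Tucker points on polyhedra in $E^n_+$ are global minima. Rejection sampling would need more than $10^4$ trials on average already for $n=4$.

## 5. Quadratic forms

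When $c=0$ there is no distinguished hyperplane, and Lemma 1 does not apply directly. We supply a linear term and then integrate it out.

**Lemma 2.** *Let $A\in\mathcal L_n$ be nonsingular, and let $B(A)$ be the set of $b>0$ such that $A$ is negative definite on the hyperplane $b^Tx=0$. For $s>-1$,*

$$\int_{B(A)}\Delta^se^{-S}\,db=\frac{\pi^{(n-1)/2}\,\Gamma(s+1)\,\Gamma(2s+n)}{\Gamma(s+\frac{n+1}2)}\;\frac{|\det A|^{s+1/2}}{\sigma^{s+n/2}}. \tag{18}$$

*Proof.* Let $J=\operatorname{diag}(1,-1,\dots,-1)$ and $\Lambda=\{y:\ y^TJy>0,\ y_1>0\}$. Since $\sigma>0$, the vector $\mathbf 1/\sqrt\sigma$ can be taken as the first member of a basis in which $A$ has matrix $J$. Thus $A=T^TJT$ with $T\mathbf 1=(\sqrt\sigma,0,\dots,0)^T$. Substituting $b=T^Ty$, we obtain

$$S=\sqrt\sigma\,y_1,\qquad db=|\det A|^{1/2}dy,\qquad \Delta=|\det A|\,|b^TA^{-1}b|=|\det A|\,|y^TJy|.$$

Now $A$ is negative definite on $b^Tx=0$ exactly when $J$ is negative definite on $y^Tx=0$, that is, when $y^TJy>0$. Hence $b\in B(A)$ implies $y\in\Lambda$.

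Conversely, let $y\in\Lambda$. The $i$-th column $t_i$ of $T$ is nonzero, satisfies $t_i^TJt_i=a_{ii}\ge0$, and has first coordinate $(A\mathbf 1)_i/\sqrt\sigma\ge0$. It thus lies in the closure of $\Lambda$, and $b_i=t_i^Ty>0$ by the Cauchy–Schwarz inequality. So $B(A)=T^T\Lambda$.

Writing $y=y_1(1,v)$ with $v$ in the unit ball of $E^{n-1}$, we find that the integral equals

$$|\det A|^{s+1/2}\int_0^\infty y_1^{2s+n-1}e^{-\sqrt\sigma\,y_1}\,dy_1\int_{|v|<1}(1-|v|^2)^s\,dv,$$

which is (18). ∎

For $\beta>0$, let $\nu_\beta$ be the measure $a^{\beta-1}da/\Gamma(\beta)$ on $a>0$, and let $\nu_0$ be the unit mass at 0. In both cases $\nu_\beta$ is homogeneous of degree $\beta$, and $\int e^{-wa}\nu_\beta(da)=w^{-\beta}$ for $w>0$. The next theorem is a counterpart of (8) for the cone $\mathcal L_n$.

**Theorem 2.** *Let $t,\beta_1,\dots,\beta_n\ge0$, and put $d\nu=\prod_i\nu_{\beta_i}(d\alpha_{ii})\prod_{i<j}d\alpha_{ij}$ and $\rho=t+\frac{n-1}2$. Then*

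$$\int_{\mathcal L_n}|\det A|^t\,e^{-\sigma}\,d\nu=\frac{K_n(t)}{\pi^{(n-1)/2}}\;\frac{\prod_i\Gamma(\rho+\beta_i)}{\Gamma\big((n-1)\rho+\sum_i\beta_i\big)}. \tag{19}$$

*Proof.* Call the integral $I$. Put $s=t-\frac12$, so that $\rho=s+\frac n2$, and put $H=n\rho+\sum\beta_i$. Consider

$$Z=\iint\Delta^se^{-\sigma-S}\,d\nu\,db,$$

taken over the pairs with $b>0$, $A\ge0$ and $A$ negative definite on $b^Tx=0$. The integrand is positive, so we may integrate in either order.

First fix $b$. We use Lemma 1 and (14) with $w_{ij}=b_ib_j$, and then (8) and (9). The inner integral, without the factor $e^{-S}$, is

$$K_n(s)\,\prod_ib_i^{2s+2\beta_i+n-1}\ \prod_i(Sb_i)^{-\beta_i}\ \Big(S^{n-2}\prod_ib_i\Big)^{-\rho}=K_n(s)\,S^{2s}\prod_iu_i^{\rho+\beta_i-1}.$$

Since $db=S^{n-1}dS\,du_1\cdots du_{n-1}$, Dirichlet's integral gives

$$Z=K_n(s)\,\Gamma(2s+n)\,\frac{\prod_i\Gamma(\rho+\beta_i)}{\Gamma(H)}. \tag{20}$$

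Next fix $A$. Every $A$ that occurs is nonzero and nonnegative and has at most one positive eigenvalue, so it belongs to $\mathcal L_n$. Singular matrices may be ignored. Indeed, for any fixed diagonal, $\det A$ is a nonzero polynomial in the remaining entries, because $\det(\mathbf 1\mathbf 1^T-I_n)\ne0$. By Lemma 2,

$$Z=\frac{\pi^{(n-1)/2}\,\Gamma(s+1)\,\Gamma(2s+n)}{\Gamma(s+\frac{n+1}2)}\int_{\mathcal L_n}|\det A|^t\sigma^{-\rho}e^{-\sigma}\,d\nu.$$

The measure $|\det A|^td\nu$ on the cone $\mathcal L_n$ is finite on $\{\sigma\le1\}$ and homogeneous of degree $nt+\sum\beta_i+n(n-1)/2=H$. Its image under $\sigma$ is therefore a multiple of $\sigma^{H-1}d\sigma$, and the last integral equals $I\,\Gamma(H-\rho)/\Gamma(H)$.

We now compare with (20). By (3), $K_n(s)\,\Gamma(s+\frac{n+1}2)/\Gamma(s+1)=K_n(t)$, and (19) follows. ∎

**Corollary 3.** *Let $0\le r\le n$. Among the forms $-\sum_{i\le j}\alpha_{ij}x_ix_j$ with all $\alpha_{ij}\ge0$ and with $\alpha_{ii}=0$ for $i>r$, the proportion which are quasi-convex is*

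$$q_{n,r}=\frac{K_n}{\pi^{(n-1)/2}}\;\frac{(\frac{n-1}2)^r\;\Gamma(\frac{n-1}2)^n}{\Gamma\big(r+\frac{(n-1)^2}2\big)}. \tag{21}$$

*In particular, the proportion $q_n=q_{n,n}$ for unrestricted forms satisfies $q_{n+1}=p_n/(n+2)$.*

*Proof.* For (21), use (4) and apply Theorem 2 with $t=0$, $\beta_i=1$ for $i\le r$, and $\beta_i=0$ for $i>r$. The bordered matrix in (5) is that of a form in $n+1$ variables with the last square missing. Hence (5) and (6) give $p_n=q_{n+1,n}$. By (21),

$$\frac{q_{n+1,n+1}}{q_{n+1,n}}=\frac{n/2}{n+n^2/2}=\frac1{n+2}.\qquad∎$$

The first values are $q_2=1/3$, $q_3=1/24$ and $q_4=4\pi^2/25025$.

*Remark.* The matrices in $\mathcal L_n$ are Gram matrices, with respect to $J$, of vectors in a cone over a ball (see [4]). Formula (19) is thus a relative of the gamma products of Ruben and Miles [14] for the moments of the volume of a random simplex in a ball. We have not used their formulas.

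## 6. Other distributions of the coefficients

The bound (16) does not depend on the rates. This lets us treat a general density by comparing it with a short list of exponential models. The list is built from two known results.

**Theorem** [7]: *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that any $n$ distinct points of a Euclidean space can be mapped into $E^k$, with $k=\lceil C_\varepsilon\log n\rceil$, so that every squared distance changes by a factor strictly between $e^{-\varepsilon}$ and $e^\varepsilon$.*

**Theorem** [16]: *If $M\ge V$, then $M$ real polynomials of degree at most $d$ in $V$ variables take at most $(4edM/V)^V$ sign patterns at the points where none of them vanishes.*

**Lemma 3.** *Fix $\varepsilon>0$. For large $n$ and each $b>0$, there is a list of $\exp(O(n\log^2n))$ arrays of rates with the following property. If $A>0$ satisfies (7) and $|\log\alpha_{ij}|\le n^3$ for all $i\le j$, then some array on the list satisfies*

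$$|\log(\lambda_{ij}\alpha_{ij})|\le2\varepsilon\quad\text{for all }i\le j. \tag{22}$$

*The implied constant and the threshold for $n$ depend only on $\varepsilon$.*

*Proof.* Take $k$ as above, and consider the polynomials

$$b_ib_j|z_i-z_j|^2-e^{l\varepsilon}\qquad(i<j,\ \ l\text{ an integer},\ \ |l|\le n^3/\varepsilon+2)$$

in the $nk$ coordinates of $z_1,\dots,z_n\in E^k$. Their number is of order $n^5$. By [16], they take $\exp(O(n\log^2n))$ sign patterns without zeros.

Let $A$ be as stated. By Lemma 1, $\delta_{ij}=|y_i-y_j|^2$ for some points $y_i$. Append to each $y_i$ the vector $\sqrt{m_i}$ times the $i$-th unit vector of $E^n$. By (10), the squared distances between the resulting points are the numbers $\alpha_{ij}/(b_ib_j)$. By [7], there are $z_i\in E^k$ with

$$e^{-\varepsilon}\alpha_{ij}<b_ib_j|z_i-z_j|^2<e^\varepsilon\alpha_{ij}\qquad(i<j).$$

After a small perturbation, none of the polynomials vanishes at $(z_1,\dots,z_n)$. Their sign pattern then determines integers $l_{ij}$ with

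$$e^{l_{ij}\varepsilon}<b_ib_j|z_i-z_j|^2<e^{(l_{ij}+1)\varepsilon},$$

and $\lambda_{ij}=e^{-l_{ij}\varepsilon}$ satisfies (22) for $i<j$.

For the diagonal, take $\lambda_{ii}=e^{-l_{ii}\varepsilon}$ with $l_{ii}=\lfloor\varepsilon^{-1}\log\alpha_{ii}\rfloor$. This multiplies the number of arrays by only $\exp(O(n\log n))$. ∎

In the next theorem, $f$ is a probability density on the real line satisfying three conditions.

(i) It has finitely many discontinuities in $(0,\infty)$. We give it the value 0 at these points.

(ii) For some constant $C$, $f(a)\le C/(1+a^2)$ for all $a>0$.

(iii) The limit $f(0+)$ exists and is positive.

**Theorem 3.** *Let the coefficients in (2) be independent with a density $f$ satisfying (i)–(iii), and put $\mu=\sup_{a>0}af(a)$. If $P_n$ is the probability that $\phi$ is merely pseudo-convex on $E^n_+$, then*

$$\log P_n=\frac{n^2}4\log\frac{2\pi\sqrt e\,\mu^2}{n}+o(n^2). \tag{23}$$

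*The same formula holds for the probability $Q_n$ that the form $-x^TAx$ is merely quasi-convex.*

*Proof.* Stirling's formula gives

$$\sum_{j=2}^n\log\Gamma(j/2)=\frac{n^2}4\log\frac n2-\frac{3n^2}8+O(n\log n).$$

By (3) and (16), therefore,

$$\log U_n=\frac{n^2}4\log\frac{2\pi e^{-3/2}}n+O(n\log n).$$

So (23) amounts to $\log P_n=\log U_n+\frac{n^2}2\log(e\mu)+o(n^2)$.

*Upper bound.* By (5), we may restrict attention to $b>0$ and $A>0$. Fix such a $b$, fix $\varepsilon>0$, and put $N=n(n+1)/2$. By (ii), the probability that some $\alpha_{ij}$ is positive with $|\log\alpha_{ij}|>n^3$ is at most $2CNe^{-n^3}$.

Let $\kappa=\max\{e^v/v:\ |\log v|\le2\varepsilon\}$. Wherever (22) holds,

$$f(\alpha_{ij})\le\frac{\mu}{\alpha_{ij}}\le\mu\kappa\,\lambda_{ij}e^{-\lambda_{ij}\alpha_{ij}}.$$

By Corollary 1, for any fixed array of rates, the probability that (7) and (22) both hold is at most $(\mu\kappa)^NU_n$. We sum over the list of Lemma 3 and integrate over $b$ to obtain

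$$P_n\le2CNe^{-n^3}+e^{O(n\log^2n)}(\mu\kappa)^NU_n.$$

The first term is negligible, and $\kappa\to e$ as $\varepsilon\to0$. This proves the upper bound.

*Lower bound.* Fix $a>0$ with $f(a)>0$. By (i), $f$ is continuous at $a$. With probability at least $e^{-O(n\log n)}$, all the $b_i$ lie in $[a,a+a/n]$. Fix such a $b$. Then $|nu_i-1|\le1/n$, and the estimates below are uniform in $b$.

Consider the exponential model with all rates $1/a$. By (15), it gives (7) a probability of at least $U_ne^{-O(n\log n)}$. Conditionally on (7), the numbers $\alpha_{ij}/a$ are distributed as in (17).

In (17), the variable $|\sqrt{u_j}\,g_i-\sqrt{u_i}\,g_j|^2/(u_i+u_j)$ is chi-square with $n$ degrees of freedom. It differs from $n$ by more than $n^{3/4}$ with probability at most $2e^{-\sqrt n/8}$. Also, $|h_i|^2>\sqrt n$ with probability $e^{-\sqrt n/2}$. For large $n$, it follows that with conditional probability at least $\frac12$,

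$$\alpha_{ij}=a\big(1+O(n^{-1/4})\big)\ \text{ for all }i<j,\qquad 0<\alpha_{ii}=O(n^{-1/2})\ \text{ for all }i.$$

On this event, the ratio of $f(\alpha_{ij})$ to $a^{-1}e^{-\alpha_{ij}/a}$ tends uniformly to $e\,af(a)$ for $i<j$, and to $af(0+)>0$ for $i=j$. Changing the measure back to $f$, we obtain

$$\log P_n\ge\log U_n+\frac{n^2}2\log\big(e\,af(a)\big)-o(n^2).$$

Letting $af(a)$ approach $\mu$ completes the proof of (23).

*Forms.* If $A\neq0$ satisfies (7), then $A\in\mathcal L_n$, and so $P_n\le Q_n$. On the other hand, take a positive matrix in $\mathcal L_{n+1}$ and replace its last diagonal entry by zero. No eigenvalue increases, and the matrix remains nonnegative and nonzero, so it remains in $\mathcal L_{n+1}$. By (5) and (6), $Q_{n+1}\le P_n$. Thus $P_n\le Q_n\le P_{n-1}$ for $n\ge3$, and (23) holds for $Q_n$. ∎

*Remark.* For standard normal coefficients, $\mu^2=1/(2\pi e)$. The merely pseudo-convex functions therefore occupy the fraction $(n\sqrt e)^{-n^2/4}e^{o(n^2)}$ of the unit sphere in coefficient space.

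Condition (iii) cannot simply be dropped. Every matrix in $\mathcal L_n$ satisfies $\alpha_{12}^2\ge4\alpha_{11}\alpha_{22}$, so $P_n=0$ when the coefficients are uniform on $[1,2]$.
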